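# The minimal number of runs per replicate for ANOVA-based emulators without derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Lamboni's derivative-free emulators average $N$ independent blocks of model runs. For models with interactions of order at most $s$, they use $s+1$ runs per block to reach the parametric rate $O(N^{-1})$. This paper determines the smallest possible block. For models with $r$ derivatives in each variable, write $\lfloor s/2\rfloor+1=\alpha r+\beta$ with $0\le\beta<r$. Then $(\beta+1)(r+1)^\alpha$ runs are necessary and sufficient, and they allow for exactly unbiased emulators. This number is $\lfloor s/2\rfloor+2$ for smooth models and $2^{\lfloor s/2\rfloor+1}$ when only cross-partial derivatives are controlled. The same threshold governs the estimation of the mean response of a stochastic simulator under common random numbers, over all adaptive designs and all estimators. For that problem, the exact minimax rate is obtained for every number $L\ge2$ of runs per seed.

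## 1. Introduction

Derivatives of a model make it possible to reconstruct that model at the Monte Carlo rate. The derivative-based ANOVA expansion [1] writes a function of $d$ inputs as an expectation involving its $2^d$ cross-partial derivatives. Hall and Yatchew [2] used a representation of this type for root-$N$ regression with derivative data, and Dai and Chien [3] derived minimax rates for ANOVA models with noisy first-order derivatives.

When derivatives are not available, Lamboni [4] replaces them with blocks of $L$ runs on a short random segment. The resulting emulator is an average of $N$ independent blocks. Under Hölder conditions, its parametric rate is obtained with $L=s+1$, where $s$ (called $d_0$ in [4]) is the order of interactions. This value comes from the Vandermonde constraints of one construction. It is then natural to ask how many runs a block really needs, and how that number depends on the smoothness of the model.

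The question has a statistical counterpart. A stochastic simulator can be run at several inputs with the same seed [5], and multi-point feedback allows a few evaluations of each function in a sequence [6]. The target is then the mean of a random function, each copy of which is seen at $L$ points. For common or independent random designs with measurement errors, Cai and Yuan [7] showed that the parametric rate requires $L$ to grow like a power of $N$; see [8, 9] for multivariate domains. Those results do not cover exact evaluations at points chosen by the experimenter. To the best of our knowledge, neither the minimal $L$ nor the minimax rates were known in that case.

The contribution of this paper is threefold:

- construct exactly unbiased, finite-variance emulators with the smallest possible blocks;
- prove a stability inequality, uniform over all configurations of $L$ points, that limits what a block can detect;
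- derive the exact minimax rate for every $L\ge2$, every order of interactions and every integer mixed smoothness.

Several ingredients are classical. The constructions use Alpert's multiwavelets [10], multilevel sampling of functions [11] and the randomized debiasing of McLeish [12] and Rhee and Glynn [13]. Lemma 2 is a uniform version of the fact that hyperbolic-cross polynomials interpolate at any $L$ points (Sauer [14]). The statistical reduction is Assouad's method [15]. The main new step is Theorem 3, which handles points clustered at several scales in several coordinates.

Section 2 provides the emulators. Section 3 deals with lower bounds and the minimal number of runs. Section 4 gives illustrations, and Section 5 concludes. The longer proofs are in the appendices.

## General notation

Fix integers $1\le s\le d$ and $r,L\ge1$. For a multi-index $a$, put $|a|:=\sum_j a_j$ and $\Pi(a):=\prod_j(a_j+1)$. Inequalities and quotients involving vectors are understood entrywise. The norm of $L^2([0,1]^d)$ is $\|\cdot\|$, and $\mathbb E$, $\mathbb V$ denote expectation and variance. For a signed measure $\nu$, write $\nu(g):=\int g\,d\nu$. Unless stated otherwise, the positive constants $c$, $C$, and those implied by $\asymp$, depend only on $d,s,r,L$.

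## 2. Derivative-free emulators built from blocks

**Assumption (A1).** The inputs are independent and uniform on $[0,1]$.

**Assumption (A2).** The model belongs to the space $\mathcal W$ of functions $f$ on $[0,1]^d$ such that $\partial^af$ is continuous for all $a\le r$ and the ANOVA components of order above $s$ vanish. The norm is
$$\|f\|_{\mathcal W}^2:=\sum_{a\le r}\|\partial^af\|^2 .$$

For $r=1$, this is the natural norm of the space $W^{d,2}$ in [4]. Measuring errors with a density bounded above and below only changes the constants.

### 2.1. Blocks and their effective order

**Definition 1.** A *block* is a measurable randomized rule that runs $f$ at no more than $L$ points and returns a function $\Phi(f)\in L^2$. It may be adaptive, nonlinear and dependent on $N$. The associated emulator $\widehat f_N$ is the average of $N$ independent copies of $\Phi(f)$. Denote by $\rho_N(L)$ the infimum of the numbers $\rho$ for which some block satisfies
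$$\mathbb E\|\widehat f_N-f\|^2\le\rho\,\|f\|_{\mathcal W}^2\qquad\text{for all } f\in\mathcal W. \tag{1}$$

**Definition 2.** For an integer $q=\alpha r+\beta\ge0$ with $0\le\beta<r$, put
$$\Lambda(q):=(\beta+1)(r+1)^\alpha .$$
The *effective order* $m$ of $L$ runs is the largest $q$ with $\Lambda(q)\le L$. Also, put
$$L^*:=\Lambda(\lfloor s/2\rfloor+1),\qquad
\kappa_N:=\begin{cases}N^{-1}&\text{if }2m>s,\\ N^{-1}\log N&\text{if }2m=s,\\ N^{-\frac{2rs}{2rs+s-2m}}&\text{if }2m<s.\end{cases}$$

The function $\Lambda$ is strictly increasing, so $2m>s$ is equivalent to $L\ge L^*$. The number $\Lambda(q)$ counts the points of a finite difference of order $(r,\dots,r,\beta)$. When $r+1$ is a prime power, it is also the minimum distance of a generalized Reed–Muller code [16].

### 2.2. Unbiased emulators

On $L^2([0,1])$, let $P_0$ be the orthogonal projection onto constants. For $k\ge1$, let $P_k$ project onto piecewise polynomials of degree at most $r$ on dyadic intervals of length $2^{-k}$. Put $Q_0:=P_0$, $Q_k:=P_k-P_{k-1}$ and $Q_{\mathbf k}:=\bigotimes_jQ_{k_j}$. Under (A2),
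$$f=\sum_{\mathbf k\in\mathcal K}Q_{\mathbf k}f,\qquad\mathcal K:=\{\mathbf k\in\mathbb N^d:\ \text{at most $s$ entries are nonzero}\}. \tag{2}$$

Let $q:=\min(m,\lfloor s/2\rfloor+1)$, and let $a^*=(r,\dots,r,\beta,0,\dots,0)\in\mathbb N^d$ have $|a^*|=q$. Given $\mathbf k\in\mathcal K$, assign the entries of $a^*$ to the coordinates in decreasing order of $k_j$, breaking ties by index. Then reset to zero those assigned to coordinates with $k_j\le1$. The resulting multi-index $a(\mathbf k)$ satisfies $\Pi(a(\mathbf k))\le L$.

For $k\ge2$ and $1\le a\le r$, let $E_{k,a}g$ be $g$ minus its piecewise Lagrange interpolant at $a$ fixed distinct nodes in each dyadic interval of length $2^{1-k}$. Let $E_{k,0}$ be the identity, and put $E_{\mathbf k}:=\bigotimes_jE_{k_j,a_j(\mathbf k)}$. One value of $E_{\mathbf k}f$ costs at most $L$ runs.

Draw $X$ uniformly on the cube. Independently, draw $\mathbf K\in\mathcal K$ with probabilities $p_{\mathbf k}\propto2^{-|\mathbf k|/(2s)}$. With $Q_{\mathbf k}(y,x)$ the kernel of $Q_{\mathbf k}$, define
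$$\Phi(f)(x):=\frac{1}{p_{\mathbf K}}\,(E_{\mathbf K}f)(X)\,Q_{\mathbf K}(X,x). \tag{3}$$

**Theorem 1.** *Assume (A1)–(A2) and $L\ge L^*$. The block (3) uses at most $L^*$ runs, and*
$$\mathbb E\,\Phi(f)=f,\qquad\mathbb E\|\Phi(f)\|^2\le C_{r,s}\binom ds^{2}\max_{a\le r,\ |a|\le\lfloor s/2\rfloor+1}\|\partial^af\|^2,$$
*where $C_{r,s}$ does not depend on $d$.*

*Proof.* See Appendix A. ∎

### 2.3. Truncated emulators

Below $L^*$, the expansion (2) is truncated, and one finite difference serves many levels at once.

**Theorem 2.** *Assume (A1)–(A2). For $L\ge2$ and $N\ge2$, one has $\rho_N(L)\le C\kappa_N$. The bound is reached by a linear, non-adaptive block.*

*Proof.* See Appendix B. ∎

## 3. Optimality of the emulators

### 3.1. Stochastic simulators

**Definition 3.** A *stochastic simulator* is a random element $F$ of $\mathcal W$ with $\mathbb E\|F\|_{\mathcal W}^2\le1$. Let $F_1,\dots,F_N$ be independent copies of $F$, one per seed. A procedure observes exact values $F_i(x)$, at most $L$ for each $i$. It may choose each pair $(i,x)$ using all earlier outputs and independent randomization. Put
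$$R_N(L):=\inf_{\widehat f}\ \sup_F\ \mathbb E\|\widehat f-\mathbb EF\|^2,$$
where the infimum is over all measurable procedures and estimators.

Lower bounds for this problem carry over to blocks.

**Proposition 1.** *One has $R_N(L)\le2\rho_N(L)+4/N$.*

*Proof.* Take a block satisfying (1). The zero block shows that $\rho\le1$ may be assumed. With $\bar\Phi(f):=\mathbb E\Phi(f)$, inequality (1) reads
$$\|\bar\Phi(f)-f\|^2+N^{-1}\mathbb E\|\Phi(f)-\bar\Phi(f)\|^2\le\rho\|f\|_{\mathcal W}^2 .$$
Apply independent copies of the block to $F_1,\dots,F_N$ and average. The squared bias is at most $\rho$ by Jensen's inequality. The variance is at most $N^{-1}\mathbb E\|\Phi(F)\|^2\le\rho+4/N$. ∎

### 3.2. A stability inequality for arbitrary blocks

A procedure could try to cancel the random part of $F_i$ by using nearly aligned points or clusters of very different sizes. The next result shows that no such arrangement improves on the effective order $m$.

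Put $D:=L+r+1$. Say that a smooth function $\phi$ on $\mathbb R^s$ has *scale* $\mathbf u\in(0,1]^s$ if $\|\partial^b\phi\|_\infty\le\mathbf u^{-b}$ for all $b\le D$. Define
$$U_\nu(\mathbf u):=\sup\{|\nu(\phi)|:\ \phi\text{ has scale }\mathbf u\}.$$

**Theorem 3.** *For every signed measure $\nu$ on $[0,1]^s$ supported on at most $L$ points, and every $0<h\le1$,*
$$h^m\,U_\nu(h,\dots,h)\le C\sup_{\mathbf u\in[h,1]^s}U_\nu(\mathbf u)\prod_{j=1}^su_j^r\,\max(u_j,h/u_j)^{1/s}.$$

*Proof.* See Appendix C. ∎

No separation of the points is assumed. The factors $\max(u_j,h/u_j)^{1/s}$ are square-summable over dyadic scales, uniformly in $h$. This is what makes the next lower bound free of logarithmic losses.

### 3.3. Mean squared errors and the minimal number of runs

**Theorem 4.** *Assume (A1)–(A2) and $N\ge2$. Then $R_N(L)\ge c\kappa_N$ for every $L\ge1$. Consequently,*
$$R_N(L)\asymp\kappa_N\qquad\text{for every }L\ge2 .$$

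*Proof.* See Appendix D for the lower bound. The upper bound follows from Theorem 2 and Proposition 1. ∎

**Corollary 1.** *Under (A1)–(A2), the following statements are equivalent:*

1. $L\ge L^*$;
2. *some block satisfies $\mathbb E\Phi(f)=f$ and $\mathbb E\|\Phi(f)\|^2\le C\|f\|_{\mathcal W}^2$ for all $f\in\mathcal W$;*
3. $\rho_N(L)=O(N^{-1})$;
4. $R_N(L)=O(N^{-1})$.

*Moreover, $\rho_N(L)\asymp\kappa_N$ as $N\to\infty$ whenever $2\le L<L^*$.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, averaging gives $2\Rightarrow3$, and Proposition 1 gives $3\Rightarrow4$. If $L<L^*$, then $N\kappa_N\to\infty$, so Theorem 4 gives $4\Rightarrow1$. The last statement follows from this divergence, Proposition 1 and Theorems 2 and 4. ∎

**Remark 1.** If $r>s/2$, then $L^*=\lfloor s/2\rfloor+2$. This is also the threshold for every isotropic Hölder class of order at least $\lfloor s/2\rfloor+1$. Indeed, Theorem 1 uses no derivative of higher total order, and any Hölder norm is dominated by $\|\cdot\|_{\mathcal W}$ when $r$ is large.

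**Remark 2.** The emulators in [4] may run the model slightly outside the cube. The lower bounds remain valid when runs are allowed in a fixed larger cube on which the norm is taken. The models in Appendix D are defined on $\mathbb R^d$, and Theorem 3 applies after a dilation.

**Remark 3.** For deterministic models, the lower bounds concern averages of independent blocks. Methods that combine all runs, such as sparse-grid interpolation, can converge faster. For stochastic simulators, there is no restriction on the estimator.

## 4. Illustrations

The table gives $L^*$, together with the block size used in [4] under Hölder conditions.

| Order $s$ | $r=1$ | $r=2$ | $r=3$ | $r>s/2$ | $s+1$ |
|---|---|---|---|---|---|
| 1 | 2 | 2 | 2 | 2 | 2 |
| 2 | 4 | 3 | 3 | 3 | 3 |
| 3 | 4 | 3 | 3 | 3 | 4 |
| 4 | 8 | 6 | 4 | 4 | 5 |
| 6 | 16 | 9 | 8 | 5 | 7 |
| 10 | 64 | 27 | 16 | 7 | 11 |

**Smooth models.** The choice $L=s+1$ is minimal for $s=1$ and $s=2$, the latter being the order of Ishigami's function. It is not minimal for any $s\ge3$.

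**Models with cross-partial derivatives only.** For $r=1$, no emulator with blocks of $s+1$ runs reaches the parametric rate uniformly over $\mathcal W$, unless $s\in\{1,3\}$.

**Intermediate smoothness.** Take $s=4$ and $r=2$. The minimax rate is $N^{-8/9}$ with two runs per seed, $N^{-1}\log N$ with three, four or five runs, and $N^{-1}$ from six runs on.

## 5. Conclusion

The rate of convergence depends on the number of runs per replicate only through the effective order $m$. It is parametric exactly when $m$ exceeds half the order of interactions. The number of runs needed for this grows linearly in $s$ for smooth models and exponentially for fixed mixed smoothness. The dependence of the constants on $d$ has not been optimized here. Outputs with additional measurement errors, and emulators that adapt to an unknown $r$, are worth investigating.

## Appendix A. Proof of Theorem 1

Let $k_{(1)}\ge\dots\ge k_{(s)}$ be the $s$ largest entries of $\mathbf k\in\mathcal K$. As $q\le s$, the vector $a^*$ has at most $s$ nonzero entries, and
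$$s\sum_{i\le s}a_i^*k_{(i)}-q|\mathbf k|=\sum_{i<l\le s}(a_i^*-a_l^*)(k_{(i)}-k_{(l)}).$$
All terms on the right are nonnegative. Resetting entries lowers the scalar product by at most $q$, so
$$a(\mathbf k)\cdot\mathbf k\ \ge\ \frac qs|\mathbf k|+\frac1s(a_1^*-a_s^*)(k_{(1)}-k_{(s)})-q. \tag{4}$$

By Rolle's theorem, $E_{k,a}g$ and its first $a-1$ derivatives each vanish somewhere in every interpolation interval. Hence $\|E_{k,a}g\|\le2^{(1-k)a}\|g^{(a)}\|$. Applying this in each coordinate and using (4) gives
$$\|E_{\mathbf k}f\|\le4^q\,2^{-q|\mathbf k|/s}\,\|\partial^{a(\mathbf k)}f\|.$$
Next, $Q_k(y,y)\le P_k(y,y)\le(r+1)^22^k$ for $k\ge1$, and $Q_0(y,y)=1$. Thus
$$\|Q_{\mathbf k}(y,\cdot)\|^2=Q_{\mathbf k}(y,y)\le(r+1)^{2s}2^{|\mathbf k|}.$$

Here $q=\lfloor s/2\rfloor+1$, so $2q/s-1\ge1/s$. With $M^2$ the maximum in the statement,
$$\mathbb E\|\Phi(f)\|^2\le16^q(r+1)^{2s}M^2\sum_{\mathbf k\in\mathcal K}\frac{2^{-|\mathbf k|/s}}{p_{\mathbf k}}
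=16^q(r+1)^{2s}M^2\Big(\sum_{\mathbf k\in\mathcal K}2^{-|\mathbf k|/(2s)}\Big)^2 .$$
The last sum is at most $\binom ds(1-2^{-1/(2s)})^{-s}$.

Finally, the interpolants lie in the range of $P_{k-1}$, so $Q_{\mathbf k}E_{\mathbf k}f=Q_{\mathbf k}f$. By (2), $\mathbb E\Phi(f)=\sum_{\mathbf k}Q_{\mathbf k}E_{\mathbf k}f=f$. ∎

## Appendix B. Proof of Theorem 2

Put $V_n:=\sum_{k=1}^n2^{k(s-2m)}$, and let $n\ge1$ be the least integer with $4^{nrs}V_n\ge N$. In each of the three cases of Definition 2,
$$4^{-nrs}\asymp V_n/N\asymp\kappa_N. \tag{5}$$
By Theorem 1, it remains to treat $1\le m\le s/2$. Then $q=m$, $a_1^*\ge1$ and $a_s^*=0$. Put $\mathcal K_n:=\{\mathbf k\in\mathcal K:|\mathbf k|\le ns\}$.

*The block.* For $k\ge2$, the range of $Q_k$ has an orthonormal basis with $r+1$ functions on each dyadic interval of length $2^{1-k}$. They are orthogonal to polynomials of degree at most $r$ [10]. For $a\le r$, their $a$-fold primitives are therefore supported in the same interval, and they are bounded by $C2^{k/2-ak}$.

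Let $\mathcal B_{\mathbf k}$ be a corresponding product basis of the range of $Q_{\mathbf k}$. Integration by parts gives functions $\widetilde\psi$ such that
$$\langle f,\psi\rangle=\langle\partial^{a(\mathbf k)}f,\widetilde\psi\rangle\quad(\psi\in\mathcal B_{\mathbf k}),\qquad\sum_{\psi\in\mathcal B_{\mathbf k}}\widetilde\psi(y)^2\le C\,2^{|\mathbf k|-2a(\mathbf k)\cdot\mathbf k}. \tag{6}$$

For $0<\eta\le1/(2r)$, let $\Delta^a_\eta f(x)$ be the mixed difference quotient of order $a$ with steps $\pm\eta$ pointing towards the centre of the cube. It costs $\Pi(a)$ runs. Draw $a$ uniformly from the finite set $A:=\{a(\mathbf k):\mathbf k\in\mathcal K\}$, draw $X$ uniformly and independently, and put
$$\Phi(f):=|A|\,\Delta_\eta^af(X)\sum_{\mathbf k\in\mathcal K_n:\,a(\mathbf k)=a}\ \sum_{\psi\in\mathcal B_{\mathbf k}}\widetilde\psi(X)\,\psi .$$

*Variance.* On each of the $2^d$ subcubes of side $1/2$, the function $\Delta^a_\eta f$ is an average of translates of $\partial^af$ by vectors of length $O(\eta)$. Hence $\|\Delta^a_\eta f\|\le2^{d/2}\|\partial^af\|$.

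At most $C(g+1)^s$ vectors in $\mathcal K$ have prescribed values of $|\mathbf k|$ and $g=k_{(1)}-k_{(s)}$. Orthonormality, (4) and (6) now yield
$$\mathbb E\|\Phi(f)\|^2\le C\|f\|_{\mathcal W}^2\sum_{l=0}^{ns}2^{l(1-2m/s)}\sum_{g\ge0}(g+1)^s2^{-2g/s}\le CV_n\|f\|_{\mathcal W}^2 .$$

*Bias.* Continuity of translations in $L^2$, applied to $\widetilde\psi$ on each subcube, gives
$$|\langle\Delta_\eta^af-\partial^af,\widetilde\psi\rangle|\le o(1)\,\|\partial^af\|\qquad(\eta\to0),$$
with $o(1)$ independent of $f$. Only finitely many $\psi$ occur. So $\eta$ can be chosen, independently of $f$, such that
$$\Big\|\mathbb E\Phi(f)-\sum_{\mathbf k\in\mathcal K_n}Q_{\mathbf k}f\Big\|^2\le N^{-1}\|f\|_{\mathcal W}^2 .$$

Whitney's estimate $\|g-P_kg\|\le C\omega_{r+1}(g,2^{-k})_2$ for $k\ge1$, together with $H^r=B^r_{2,2}$ (see [17]), gives $\sum_k4^{rk}\|Q_kg\|^2\le C\|g\|_{H^r}^2$. By tensorization, $\sum_{\mathbf k}4^{r|\mathbf k|}\|Q_{\mathbf k}f\|^2\le C\|f\|_{\mathcal W}^2$. The squared truncation error is thus at most $C4^{-nrs}\|f\|_{\mathcal W}^2$, and (5) completes the proof. ∎

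## Appendix C. Proof of Theorem 3

### C.1. Counting points

Note that $\Lambda(q+r)=(r+1)\Lambda(q)$. For integers $e\ge0$, define
$$\Lambda^+(e):=\begin{cases}\Lambda(e+1)&\text{if }e<r,\\(r+2)\Lambda(e-r)&\text{if }e\ge r.\end{cases}$$
In both cases, $\Lambda^+(e)\le\Lambda(e+1)$.

**Lemma 1.** *Let $a$ be a multi-index with at most $s$ entries.*

1. *If $a\le r$, then $\Pi(a)\ge\Lambda(|a|)$.*
2. *If $\Pi(a)<\Lambda^+(e)$, then $\sum_j\min(a_j,r+1/s)\le e$.*
3. *If $a\le r-1$ and $e:=|a|\ge r$, then $\Lambda(e+1)-\Pi(a)\le\Lambda^+(e-r)$.*

*Proof.* (1) If $0<a_i\le a_j<r$ with $i\ne j$, moving one unit from $a_i$ to $a_j$ decreases $\Pi(a)$. Repeating this leads to $(r,\dots,r,\beta,0,\dots,0)$, up to order.

(2) If $a\le r$, part 1 gives $|a|\le e$. Otherwise, put $t:=\sum_j\min(a_j,r)$. Then $\Pi(a)\ge(r+2)\Lambda(t-r)$, which forces $e\ge r$ and $t\le e-1$. The sum in the statement is at most $t+1$.

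(3) Here $r\ge2$. By the exchange used in part 1, we may assume that all nonzero entries of $a$, except possibly one, equal $r-1$. If $e\ge i(r-1)$, raising $i$ of these entries to $r$ shows that
$$\Pi(a)\ge\Big(\frac r{r+1}\Big)^i\Lambda(e+i).$$
For $e<2r$, take $i=1$ to get $\Lambda(e+1)-\Pi(a)\le\Lambda(e+1-r)=\Lambda^+(e-r)$.

For $e=\alpha r+\beta$ with $\alpha\ge2$, the claim is
$$\frac{\Pi(a)}{(r+1)^{\alpha-2}}\ge(r+1)^2(\beta+2)-(r+2)(\beta+1).$$

- If $\beta\le r-3$, take $i=2$. The left side is at least $r^2(\beta+3)$, which exceeds the right side by $r^2-r-2-(r-1)(\beta+2)\ge r-3\ge0$.
- If $\beta=r-2$, take $i=3$. The left side is at least $2r^3$, and the right side is $r^3+r^2+2$.
- If $\beta=r-1$, take $i=3$. The left side is at least $3r^3$, and the right side is $r^3+2r^2+r+1$.

The last two cases hold because $r\ge2$. ∎

### C.2. A single cluster

**Lemma 2.** *If $\nu$ is supported on $n\le L$ points of $[-L,L]^s$, then*
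$$\max_{b\le L-1}|\nu(z^b)|\le C\max_{\Pi(a)\le n}|\nu(z^a)| .$$

*Proof.* Otherwise, for some $n$, there is a sequence of such measures whose left sides equal 1 and whose right maxima tend to 0. On each support, every coordinate is a root of a monic polynomial of degree $L$ with bounded coefficients. So each fixed moment stays bounded.

Along a subsequence, $\nu(z^b)\to M_b$ for all $b\in\mathbb N^s$. The array $(M_b)$ is nonzero, and it vanishes whenever $\Pi(b)\le n$.

Let $a$ be lexicographically least with $M_a\ne0$. The matrix $(M_{a+b-b'})_{b,b'\le a}$ is triangular in the lexicographic order, with diagonal $M_a$. It therefore has rank $\Pi(a)$. It is also the limit of the matrices $(\nu(z^bz^{a-b'}))$, whose ranks are at most $n$. Hence $\Pi(a)\le n$, a contradiction. ∎

### C.3. Passing to the next scale

Fix $h$ and a set $Y\subset[0,1]^s$ of at most $L$ points. All measures below are supported in $Y$. The estimates are trivial for the zero measure, which is left aside.

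Let $\mathcal T$ consist of $h$, $1$, and all differences $|y_j-y_j'|\ge h$ with $y,y'\in Y$ and $j\le s$. Then $|\mathcal T|\le sL^2+2$. Write $u^+$ for the successor of $u$ in $\mathcal T$, with $1^+:=1$. To *raise* $u$ means to replace it with $u^+$.

Given $\nu$ and $\mathbf u\in\mathcal T^s$, split the $j$-th coordinates of the atoms of $\nu$ into *groups* by cutting at every gap larger than $u_j$. Each group has diameter at most $Lu_j$. Distinct groups are at least $u_j^+$ apart. A *cell* is a product of groups.

**Lemma 3.** *There are a cell $B$ containing $n_B$ atoms, an atom $y\in B$, and a multi-index $a$ with $\Pi(a)\le n_B$, such that*
$$U_\nu(\mathbf u)\le C\,\mathbf u^{-a}\,|\nu(\mathbf 1_B\,(x-y)^a)|. \tag{7}$$
*Moreover, whenever $u_j'\in\{u_j,u_j^+\}$ for all $j$,*
$$U_\nu(\mathbf u)\le C\,(\mathbf u'/\mathbf u)^a\,U_\nu(\mathbf u'). \tag{8}$$

*Proof.* At most $L$ cells contain atoms. In each of them, choose an atom $y$ and put $z=(x-y)/\mathbf u$. By tensor Newton interpolation, any $\phi$ of scale $\mathbf u$ agrees on the cell with a polynomial in $z$ of degree at most $L-1$ in each variable. Its coefficients are bounded, because divided differences are bounded by derivatives. Apply Lemma 2 in each cell and keep the largest term. This gives (7).

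Choose smooth cutoffs $\chi_j$ whose derivatives of order $i\le D$ are $O((u_j')^{-i})$. Let $\chi_j$ equal 1 within distance $u_j'/2$ of the convex hull of the $j$-th group of $B$, and 0 at distance $u_j'$ or more. Then $\prod_j\chi_j(x_j)=\mathbf 1_B$ on the atoms. Also,
$$\prod_j\Big(\frac{x_j-y_j}{u_j'}\Big)^{a_j}\chi_j(x_j)$$
is a bounded multiple of a function of scale $\mathbf u'$. So (7) implies (8). ∎

### C.4. The induction

For $\delta\in\mathcal T$, define
$$w_\delta(u):=\min\{1,\max(u,\delta/u)\}^{1/s},\qquad[\nu]_\delta:=\max_{\mathbf u\in\mathcal T^s}U_\nu(\mathbf u)\prod_ju_j^r\,w_\delta(u_j).$$
Note that $w_\delta=1$ on $(0,\delta]$ and at 1. Also,
$$[\nu]_\varepsilon\le(\varepsilon/\delta)\,[\nu]_\delta\qquad(\varepsilon\ge\delta). \tag{9}$$

We prove the following statement for every $\delta\in\mathcal T$.

> **(M$_\delta$)** For every integer $q\ge0$, every $\nu$ with fewer than $\Lambda(q+1)$ atoms, and every $\mathbf u\in\mathcal T^s$ with $\mathbf u\le\delta$,
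> $$G_q(\nu;\delta,\mathbf u):=\delta^q\prod_j(u_j/\delta)^r\,U_\nu(\mathbf u)\le C[\nu]_\delta .$$

Theorem 3 is the case $q=m$, $\delta=h$, $\mathbf u=(h,\dots,h)$. The statement (M$_1$) is immediate. Fix $\delta<1$, and assume (M$_\varepsilon$) for all larger $\varepsilon\in\mathcal T$. Every induction below has length bounded in terms of $L$ and $s$. The constants therefore do not depend on $Y$ or $h$.

**Step 1: an auxiliary estimate.** Let $I,J$ partition $\{1,\dots,s\}$, let $e\ge0$ be an integer, and let $\mu$ have fewer than $(r+1)^{|I|}\Lambda^+(e)$ atoms. We claim that, for $\delta<\varepsilon\in\mathcal T$ and $\mathbf v\in\mathcal T^s$ with $\mathbf v\le\varepsilon$,
$$H(\varepsilon,\mathbf v):=\varepsilon^e\prod_{j\in I}v_j^r\min\Big(1,\frac\delta{v_j}\Big)\prod_{j\in J}\Big(\frac{v_j}\varepsilon\Big)^{r+1/s}U_\mu(\mathbf v)\le C[\mu]_\delta. \tag{10}$$

There are two terminal situations. If $\varepsilon=1$, then (10) holds because $\min(1,\delta/v)\le w_\delta(v)$ and $v^{1/s}\le w_\delta(v)$. If $v_j=\varepsilon$ for some $j\in I$, note that $\mu$ has fewer than $\Lambda(r|I|+e+1)$ atoms. Then (M$_\varepsilon$) and (9) give
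$$H(\varepsilon,\mathbf v)\le\frac\delta\varepsilon\,G_{r|I|+e}(\mu;\varepsilon,\mathbf v)\le C\,\frac\delta\varepsilon\,[\mu]_\varepsilon\le C[\mu]_\delta .$$

In every other situation, let $b$ be the multi-index given by Lemma 3 for $(\mu,\mathbf v)$. Make the first applicable move:

- If $b_j\le r-1$ for some $j\in I$, raise $v_j$.
- If $b_j\le r$ and $v_j<\varepsilon$ for some $j\in J$, raise $v_j$.
- Otherwise, raise $\varepsilon$ together with all $v_j$ such that $j\in J$ and $b_j\le r$. These $v_j$ are equal to $\varepsilon$.

By (8), the first two moves satisfy $H_{\rm old}\le CH_{\rm new}$. For the third move,
$$H_{\rm old}\le C(\varepsilon^+/\varepsilon)^{\sum_{j\in J}\min(b_j,\,r+1/s)-e}\,H_{\rm new}.$$
In that move $b_j\ge r$ on $I$, so $\Pi(b_J)<\Lambda^+(e)$. The exponent is then nonpositive by Lemma 1(2). A terminal situation is reached after at most $(s+1)|\mathcal T|$ moves, which proves (10).

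**Step 2: proof of (M$_\delta$).** Use downward induction on $\mathbf u$. Take $B,y,a$ from Lemma 3 for $(\nu,\mathbf u)$, and put
$$I:=\{j:a_j\ge r\},\qquad J:=\{j:a_j<r\},\qquad e:=|a_J| .$$
Lemma 1(1), applied to $\min(a,r)$, gives $r|I|+e\le q$.

If $u_j<\delta$ for some $j\in J$, raise $u_j$, and conclude by (8) and induction. So assume $u_j=\delta$ on $J$. Let $\mathbf u'$ be obtained by raising these coordinates. Then (8) gives
$$G_q(\nu;\delta,\mathbf u)\le C(\delta^+/\delta)^{r|I|+e-q}\,G_q(\nu;\delta^+,\mathbf u'). \tag{11}$$

*Case 1: $r|I|+e<q$.* Combine (11), (M$_{\delta^+}$) and (9).

*Case 2: $r|I|+e=q$ and $e<r$.* Here $\Lambda(q+1)=(r+1)^{|I|}\Lambda^+(e)$, so Step 1 applies to $\mu=\nu$. As $G_q(\nu;\delta^+,\mathbf u')=H(\delta^+,\mathbf u')$, the result follows from (10) and (11).

*Case 3: $r|I|+e=q$ and $e\ge r$.* The idea is to remove the cutoffs in the coordinates of $J$. The resulting error involves only the atoms outside $B$, and these are few enough for Step 1.

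Translate the coordinates so that $y=0$. Use the cutoffs $\chi_j$ from Lemma 3 at the scale $\mathbf u$ itself, and put
$$\phi:=\prod_{j\in I}(x_j/u_j)^{a_j}\chi_j(x_j),\qquad p:=\prod_{j\in J}x_j^{a_j},\qquad\lambda:=\prod_{j\in I}u_j^r .$$
By (7),
$$G_q(\nu;\delta,\mathbf u)\le C\lambda\,|\nu(\phi p)|+C\lambda\,\Big|\nu\Big(\phi p\Big(1-\prod_{j\in J}\chi_j\Big)\Big)\Big|. \tag{12}$$
On the cube, $p$ agrees with a bounded multiple of a function of scale $\mathbf 1$. So the first term is at most $C\lambda U_\nu(\mathbf u_I,\mathbf 1_J)\le C[\nu]_\delta$.

For $j\in J$, define $\nu_j:=x_j^r(1-\chi_j(x_j))\,\nu$. This measure has no atom in $B$. By Lemma 1(3), its number of atoms is less than
$$\Lambda(q+1)-\Pi(a)\le(r+1)^{|I|}\big(\Lambda(e+1)-\Pi(a_J)\big)\le(r+1)^{|I|}\Lambda^+(e-r). \tag{13}$$
Write the multiplier as $x_j^r-\delta^r(x_j/\delta)^r\chi_j$. Leibniz's rule gives $U_{\nu_j}(\mathbf v)\le CU_\nu(\mathbf v)+C\delta^rU_\nu(\mathbf v')$, where $\mathbf v'$ is $\mathbf v$ with $v_j$ replaced by $\min(v_j,\delta)$. Since $v_j^rw_\delta(v_j)\le1$ and $w_\delta(\delta)=1$, it follows that
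$$[\nu_j]_\delta\le C[\nu]_\delta. \tag{14}$$

Put $\chi_j^{(i)}:=\chi_j(2^{-i}x_j)$. Telescoping gives
$$1-\prod_{j\in J}\chi_j=\sum_{i\ge0}\sum_{j\in J}g_{ij},\qquad g_{ij}:=\big(\chi_j^{(i+1)}-\chi_j^{(i)}\big)\prod_{l\in J,\,l<j}\chi_l^{(i+1)}\prod_{l\in J,\,l>j}\chi_l^{(i)} .$$
On the support of $g_{ij}$, one has $|x_j|\ge2^{i-1}\delta$ and $\max_{l\in J}|x_l|\le2^{i+1}(L+1)\delta$.

The convex hull of the $j$-th group of $B$ contains 0. Hence $g_{ij}$ vanishes at every atom whose $j$-th coordinate lies in that group. At all other atoms, $\chi_j=0$. Therefore
$$\nu(\phi p\,g_{ij})=\nu_j(\phi p\,g_{ij}\,x_j^{-r}).$$
This term vanishes unless some atom of $\nu_j$ has $\varepsilon:=|x_j|\asymp2^i\delta$. So only a bounded number of terms remain, and each comes with $\varepsilon\in\mathcal T$, $\varepsilon>\delta$.

For such a term, $\varepsilon^{r-e}\phi p\,g_{ij}\,x_j^{-r}$ is a bounded multiple of a function of scale $(\mathbf u_I,\varepsilon\mathbf 1_J)$. By (13), estimate (10) applies to $\nu_j$ with $e-r$ in place of $e$. Together with (14), it gives
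$$\lambda\,|\nu(\phi p\,g_{ij})|\le C\lambda\,\varepsilon^{e-r}\,U_{\nu_j}(\mathbf u_I,\varepsilon\mathbf 1_J)\le C[\nu_j]_\delta\le C[\nu]_\delta .$$
This bounds the second term of (12) and completes the induction. ∎

## Appendix D. Proof of Theorem 4

The simulators below depend only on the first $s$ inputs, so we work on $[0,1]^s$. Take $n$ and $V_n$ as in (5).

**The random part.** Let $\zeta$ be a centred stationary Gaussian field on $\mathbb R^s$ with spectral density $\sigma(\omega)=\prod_j(1+\omega_j^2)^{-D}$. As $D\ge r+2$, its derivatives of order $a\le r+1$ are locally square-integrable. Those of order $a\le r$ are therefore continuous.

Let $\nu$ have at most $L$ atoms, and let $\phi$ have scale $\mathbf 1$. Multiply $\phi$ by a cutoff that equals 1 on the atoms, has bounded derivatives, and has support of bounded volume. The product $\phi_1$ satisfies $\int|\widehat\phi_1|^2/\sigma\le C$. Fourier inversion and the Cauchy–Schwarz inequality give $|\nu(\phi)|^2\le C\int|\widehat\nu|^2\sigma$. After rescaling,
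$$U_\nu(\mathbf u)^2\le C\,\mathbb V[\nu(\zeta(\cdot/\mathbf u))]. \tag{15}$$

With independent copies $\zeta_{k,\mathbf t}$ of $\zeta$, define
$$Z_k(x):=\sum_{\mathbf t\in\{0,\dots,k\}^s}\Big(\prod_j2^{-rt_j-\min(t_j,\,k-t_j)/s}\Big)\,\zeta_{k,\mathbf t}(2^{t_1}x_1,\dots,2^{t_s}x_s).$$
By independence, $\mathbb E\|Z_k\|_{\mathcal W}^2\le C\big(\sum_{t=0}^k4^{-\min(t,k-t)/s}\big)^s\le C$, uniformly in $k$.

Put $\Xi_k:=\{2^{k-1}+1,\dots,2^k\}^s$ and $c_\xi(x):=\prod_j\sqrt2\cos(\pi\xi_jx_j)$. For $\xi\in\Xi_k$, the function $c_\xi$ is a bounded multiple of a function of scale $2^{-k}\mathbf 1$. Apply Theorem 3 with $h=2^{-k}$, round each $u_j$ down to a power of 2, and use (15). For every $\nu$ with at most $L$ atoms in the cube, this yields
$$4^{-km}\,\nu(c_\xi)^2\le C\,\mathbb V[\nu(Z_k)]\qquad(\xi\in\Xi_k). \tag{16}$$
Finally, put
$$Z:=c_1\sum_{k=1}^n\big(2^{k(s-2m)}/V_n\big)^{1/2}Z_k,$$
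with $c_1>0$ independent of $n$ and so small that $\mathbb E\|Z\|_{\mathcal W}^2\le1/2$.

**The mean responses.** Let $\Xi:=\Xi_1\cup\dots\cup\Xi_n$, and put $\tau_\xi^2:=c_0\,4^{-km}/N$ for $\xi\in\Xi_k$. For $\theta\in\{-1,1\}^\Xi$, define
$$f_\theta:=\sum_\xi\theta_\xi\tau_\xi c_\xi,\qquad F_\theta:=f_\theta+Z,\qquad S:=\sum_\xi\tau_\xi^2=c_0\,2^{-s}V_n/N .$$
The $c_\xi$ are orthonormal in $L^2$ and orthogonal in $\mathcal W$. By (5), $\|f_\theta\|_{\mathcal W}^2\le C4^{nrs}S\le Cc_0$. So each $F_\theta$ is a stochastic simulator when $c_0$ is small.

Summing (16) gives
$$\sum_\xi\tau_\xi^4\,\nu(c_\xi)^2\le\frac{Cc_0^2}{N^2}\sum_{k=1}^n2^{k(s-2m)}\,\mathbb V[\nu(Z_k)]\le\frac{Cc_0S}{N}\,\mathbb V[\nu(Z)].$$
Consider any $L$ distinct points. Let $\Sigma$ be the covariance matrix of $Z$ at these points; it is invertible because the spectral density is positive. Let $\mathbf c_\xi$ be the vector of values of $c_\xi$ there. The last display says that $\sum_\xi\tau_\xi^4\mathbf c_\xi\mathbf c_\xi^{\mathsf T}\preceq(Cc_0S/N)\,\Sigma$. Taking the trace against $\Sigma^{-1}$ gives, for small $c_0$,
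$$\sum_\xi\tau_\xi^4\,\mathbf c_\xi^{\mathsf T}\Sigma^{-1}\mathbf c_\xi\le\frac{S}{2N}. \tag{17}$$

**Adaptive procedures.** By skipping repeated runs and adding unused ones, we may assume that each seed is run at exactly $L$ distinct points. Write $\Sigma_i$ and $\mathbf c_{\xi,i}$ for the above quantities at the random points of seed $i$. Let $\mathbb P_\theta$ be the joint law of the randomization and the outputs. Let $\theta^\xi$ be $\theta$ with the sign at $\xi$ reversed.

Given the past, the next output of seed $i$ is Gaussian. Its mean and variance are obtained by conditioning on the earlier outputs of that seed. Replacing $\theta$ with $\theta^\xi$ leaves the variance unchanged. It shifts the standardized mean by the corresponding entry of $\pm2\tau_\xi T_i^{-1}\mathbf c_{\xi,i}$, where $T_i$ is the Cholesky factor of $\Sigma_i$. The chain rule for the Kullback–Leibler divergence thus gives
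$$K_{\theta,\xi}:=\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^\xi})=2\tau_\xi^2\,\mathbb E_\theta\sum_{i=1}^N\mathbf c_{\xi,i}^{\mathsf T}\Sigma_i^{-1}\mathbf c_{\xi,i}.$$
As (17) holds for every configuration, $\sum_\xi\tau_\xi^2K_{\theta,\xi}\le S$ for every $\theta$.

An estimator $\widehat f$ loses at least $\tau_\xi^2$ whenever $\langle\widehat f,c_\xi\rangle$ has the wrong sign. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le\frac12+\frac14\mathrm{KL}$. Averaging over $\theta$, we obtain
$$\operatorname{avg}_\theta\mathbb E_\theta\|\widehat f-f_\theta\|^2\ge\frac12\sum_\xi\tau_\xi^2\operatorname{avg}_\theta\big(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^\xi})\big)\ge\frac S4-\frac S8 .$$
By (5), $S\ge c\kappa_N$, and the result follows. ∎
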